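# LIMITS TO EXACTNESS OF THE CHAIN RULE FOR GENERALIZED GRADIENTS

Claude

*Autonomous unpublished manuscript*

## Preface

A nonsmooth objective usually reaches an optimization method as a program, and its generalized gradients are assembled from those of the individual instructions. The assembled vectors can be wrong. This paper studies whether a better program for the same function removes the error.

## ABSTRACT

The chain rule for generalized gradients is an inclusion whose right-hand side depends on how the function is written. We ask whether equality can be restored by rewriting the function.

For the middle eigenvalue of a symmetric $3\times3$ matrix it cannot be restored by any finite composition of smooth, convex and concave functions of any number of variables and semismooth functions of at most four variables. At the zero matrix, every such composition produces a "gradient" with a negative eigenvalue, although all true generalized gradients are positive semidefinite. We prove a sharp version for matrices of every size.

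We also give convex piecewise linear functions of four variables that can be written with linear operations and $O(s)$ two-term maxima. Every composition of smooth functions and two-term maxima that represents one of them, with an exact chain rule at the origin, contains at least $2^s$ maxima. Subtraction and reuse of intermediate values are unrestricted, and the exponential order is best possible.

## 1. INTRODUCTION

Consider a function $F(x)=E(f_1(x),\dots,f_m(x))$ on $R^n$, where $E$ and the $f_i$ are locally Lipschitz. Mifflin [13, Theorem 4] proved that its generalized gradient in the sense of Clarke [5] satisfies

$$\partial F(x)\subset G(x)=\operatorname{conv}\Big\{\sum_i w_ig^i:\ g^i\in\partial f_i(x),\ w\in\partial E(f_1(x),\dots,f_m(x))\Big\}. \tag{1.1}$$

He also recorded Powell's example $|x|-|x|$, for which $\partial F(0)=\{0\}$ and $G(0)=[-2,2]$.

In that example the fault lies with the formula, and it disappears when the function is written as $0$. Every piecewise affine function can be repaired at any given point, by writing it locally as a maximum of minima of its own pieces (Ovchinnikov [15]). One might therefore hope for an improvement of (1.1): any function built from the smooth, convex, concave and extremal-valued functions of [13] can be rebuilt from them so that the chain rule holds with equality. We show that this is false, and that a repair which does exist can be exponentially long.

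In section 2 we define decompositions of a function into steps, and the "formal gradients" that the chain rule assigns to them. A decomposition is "exact" if all its formal gradients are true generalized gradients. This is a weaker demand than equality in (1.1), so our negative results apply to (1.1) as well.

In section 3 we consider an eigenvalue $\lambda_k$ at a symmetric matrix where $\lambda_{k-1}=\lambda_k=\lambda_{k+1}$. Although $\lambda_k$ is a difference of two convex functions, every exact decomposition has a step $E$ with two properties. Neither $E$ nor $-E$ is Clarke regular, and the generalized gradient of $E$ has at least the dimension of that of $\lambda_k$ itself. The number of steps is arbitrary.

In section 4 we prove the exponential lower bound. In section 5 we show that both examples lead to false stationary points after a linear term is added.

Formal gradients are the vectors returned by automatic differentiation, whose behavior on nonsmooth programs is analyzed by Bolte and Pauwels [4]. Bolte, Boustany, Pauwels and Pesquet-Popescu [3] show that deciding differentiability of a given piecewise linear program is NP-hard. Our bounds concern all programs of a given kind for a fixed function, and they use no complexity hypothesis. Nesterov [14], Khan and Barton [11] and Kakade and Lee [10] obtain one true generalized gradient, for suitable programs, by coordinating the choices made in different steps. Our results do not rule out such methods.

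The closest lower bounds are for input-convex neural networks. Hertrich and Loho [7] bound their size by extension complexity. Hertrich and Stargalla [8] separate them exponentially from general networks, using functions of a growing number of variables. Valerdi [17] uses cyclic polytopes, as we do, to bound their depth; see also [1]. These networks forbid subtraction of intermediate values and are special exact decompositions. Section 4 covers exact decompositions with arbitrary signs and arbitrary smooth steps.

Our arguments with triangles descend from Shephard's criterion for indecomposability of polytopes [16]. Fawzi [6] uses the faces of the $3\times3$ semidefinite cone to prove a different impossibility, that of a second-order cone representation.

## 2. DECOMPOSITIONS AND FORMAL GRADIENTS

We write $E'(y;z)$ for the one-sided directional derivative and $E^0(y;z)$ for Clarke's. In the next proposition, (a) is from [5], (b) follows from [13, Lemma 1], and (c) is immediate from the definition of $E^0$.

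**Proposition 1.** *Let $E$ be Lipschitz near $y$.*

(a) *The set $\partial E(y)$ is nonempty, convex and compact, $\partial(-E)(y)=-\partial E(y)$, and $E^0(y;z)=\max[\langle\omega,z\rangle:\omega\in\partial E(y)]$.*

(b) *If $E'(y;z)$ exists, it equals $\langle\omega,z\rangle$ for some $\omega\in\partial E(y)$.*

(c) *If $E'(y;z)$ and $E'(y;z')$ exist, then $E'(y;z')-E'(y;z)\le E^0(y;z'-z)$.*

As in [13], $E$ is *quasidifferentiable* at $y$ if $E'(y;\cdot)$ exists and equals $E^0(y;\cdot)$. This is now usually called Clarke regularity.

**Definition 1.** $E$ is *one-sided* at $y$ if it is Lipschitz near $y$ and either $E$ or $-E$ is quasidifferentiable at $y$.

Continuously differentiable, convex, concave and semiconvex functions are one-sided. So are maxima and minima over compact families of continuously differentiable functions [13, sections 2 and 3].

**Definition 2.** A *decomposition* of $F$ at $\bar x\in R^n$ is a finite list of functions

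$$f_i(x)=x_i\quad(i\le n),\qquad f_i(x)=E_i(f_1(x),\dots,f_{i-1}(x))\quad(n<i\le m),$$

with $f_m=F$ near $\bar x$. Each *step* $E_i$ is required to be Lipschitz near $y_i=(f_1(\bar x),\dots,f_{i-1}(\bar x))$ and to have all directional derivatives at $y_i$. The step is called one-sided if $E_i$ is one-sided at $y_i$. Its *rank* is the dimension of the convex set $W_i=\partial E_i(y_i)$.

Any semismooth function may serve as a step [13, Lemma 2]. A step that depends on only $r$ of its arguments has rank at most $r$. A continuously differentiable step has rank $0$, and a maximum of two arguments has rank at most $1$.

**Definition 3.** A *choice* is a list $w=(w_{n+1},\dots,w_m)$ with $w_i=(w_{ij})_{j<i}\in W_i$. Let $p_1,\dots,p_n$ be the coordinate vectors, and put

$$p_i(w)=\sum_{j<i}w_{ij}\,p_j(w)\qquad(n<i\le m).$$

We call $p(w)=p_m(w)$ a *formal gradient*. The decomposition is *exact* if every formal gradient lies in $\partial F(\bar x)$.

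Applying (1.1) step by step gives a set that contains all formal gradients. So equality in the iterated form of (1.1) implies exactness. The converse fails: for $f_2=|x|$, $f_3=f_2$, $f_4=f_2-f_3$, the only formal gradient at $0$ is $0$, while (1.1) gives $[-2,2]$.

For the rest of this section fix a decomposition. Define the *adjoints* of a choice by

$$a_m(w)=1,\qquad a_j(w)=\sum_{i>j}a_i(w)\,w_{ij}\qquad(n<j<m).$$

Note that $p_i(w)$ depends only on the choices in steps up to $i$, and $a_i(w)$ only on those after step $i$.

**Lemma 1.** *If $w$ and $w'$ differ only in step $i$, then*

$$p(w')-p(w)=a_i(w)\,[p_i(w')-p_i(w)].$$

*Proof:* The differences $\Delta_l=p_l(w')-p_l(w)$ vanish for $l<i$ and satisfy $\Delta_l=\sum_{j<l}w_{lj}\Delta_j$ for $l>i$. Hence $\Delta_m$ is $\Delta_i$ times the sum, over all increasing chains from $i$ to $m$, of the product of the weights along the chain. This sum is $a_i(w)$. □

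**Lemma 2.** *Let $K$ be a convex set containing all formal gradients, and let $\Phi$ be a face of $K$. Suppose that $w$ and $w'$ agree before step $i$, that $a_i(w)a_i(w')>0$, and that $p(w),p(w')\in\Phi$. Then $p_i(w')-p_i(w)$ lies in the linear span of $\Phi-\Phi$.*

*Proof:* Write $\Delta=p_i(w')-p_i(w)$, $a=a_i(w)$ and $a'=a_i(w')$. Exchange the $i$th components of the two choices. By Lemma 1, $p(w)+a\Delta$ and $p(w')-a'\Delta$ are formal gradients, so they lie in $K$. With $\theta=a'/(a+a')\in(0,1)$,

$$\theta[p(w)+a\Delta]+(1-\theta)[p(w')-a'\Delta]=\theta p(w)+(1-\theta)p(w')\in\Phi .$$

Since $\Phi$ is a face, $p(w)+a\Delta\in\Phi$. □

Because the steps are Lipschitz, the derivatives $\psi_i(d)=f_i'(\bar x;d)$ exist and satisfy

$$\psi_i(d)=E_i'\big(y_i;(\psi_1(d),\dots,\psi_{i-1}(d))\big).$$

They are Lipschitz and positively homogeneous in $d$. Call $\omega\in W_i$ *tight at $d$* if $\sum_j\omega_j\psi_j(d)=\psi_i(d)$. Tight elements exist by Proposition 1(b). If $w$ is tight at $d$ in every step, then by induction

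$$\langle p_i(w),d\rangle=\psi_i(d)\quad\text{for all } i. \tag{2.1}$$

If step $i$ is one-sided, Proposition 1(a) gives a sign $\varepsilon_i\in\{-1,1\}$ such that

$$\varepsilon_i\Big[\psi_i(d)-\sum_j\omega_j\psi_j(d)\Big]\ge0\quad\text{for all }\omega\in W_i\text{ and all } d. \tag{2.2}$$

**Lemma 3.** *If $\psi_m$ is continuously differentiable near $d$, then some choice $w$ is tight at $d$ in every step and has $p(w)=\nabla\psi_m(d)$.*

*Proof:* Suppose first that every $\psi_i$ is differentiable at $d$. By Proposition 1(a) and (c),

$$\langle\nabla\psi_i(d),h\rangle\le\max_{\omega\in W_i}\sum_j\omega_j\langle\nabla\psi_j(d),h\rangle\quad\text{for all } h.$$

By separation, $\nabla\psi_i(d)=\sum_jw_{ij}\nabla\psi_j(d)$ for some $w_i\in W_i$. Taking inner products with $d$ and using homogeneity shows that $w_i$ is tight at $d$. By induction, $p_i(w)=\nabla\psi_i(d)$.

By Rademacher's theorem, a general $d$ is a limit of such points. Any accumulation point of the corresponding choices has the required properties. □

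## 3. EIGENVALUES WITHOUT EXACT ONE-SIDED DECOMPOSITIONS

Give the real symmetric $\nu\times\nu$ matrices the inner product $\langle X,Y\rangle=\operatorname{tr}XY$, and use orthonormal coordinates. Let $\lambda_1\ge\dots\ge\lambda_\nu$ be the eigenvalues, and put $\sigma_k=\lambda_1+\dots+\lambda_k$, with $\sigma_0=0$. The following facts are standard; for the formula in (b) see Hiriart-Urruty and Lewis [9].

**Proposition 2.**

(a) *$\sigma_k(X)$ is the maximum of $\langle P,X\rangle$ over the orthogonal projections $P$ of rank $k$. It is continuously differentiable near $X$ if $k\in\{0,\nu\}$ or $\lambda_k(X)>\lambda_{k+1}(X)$.*

(b) *$\partial\lambda_k(X)=\operatorname{conv}\{uu^T:\ Xu=\lambda_k(X)u,\ |u|=1\}$. If $\lambda_k(X)$ is simple, then $\lambda_k$ is continuously differentiable near $X$ and $\nabla\lambda_k(X)=uu^T$.*

Thus $\lambda_k=\sigma_k-\sigma_{k-1}$ is semismooth by [13, Theorems 2 and 5], and all its generalized gradients are positive semidefinite. If $\lambda_k(X)$ has multiplicity $\mu$, then $\partial\lambda_k(X)$ has dimension

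$$r(\mu)=\mu(\mu+1)/2-1 .$$

For $\nu=3$, the formula $\lambda_2=\operatorname{tr}-\lambda_1-\lambda_3$ has the formal gradients $I-2uu^T$ at $0$, and these have the eigenvalue $-1$. The next result shows that a negative eigenvalue is not an accident of this formula.

**Theorem 1.** *Let $1<k<\nu$, let $\lambda_{k-1}(\bar X)=\lambda_k(\bar X)=\lambda_{k+1}(\bar X)$, and let $\mu$ be the multiplicity of this eigenvalue. Consider a decomposition of $\lambda_k$ at $\bar X$ in which every step is one-sided or has rank less than $r(\mu)$. Then some formal gradient has a negative eigenvalue. In particular, the decomposition is not exact.*

*Remarks:* The bound on the rank is best possible, since the single step $\lambda_k$ is exact and has rank $r(\mu)$. As $r(3)=5$, the case $\nu=3$ already admits all semismooth functions of four variables as steps. Taking $\mu$ large admits all semismooth functions of any prescribed number of variables. The theorem does not estimate the size of the negative eigenvalue.

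*Proof:* Let the columns of $Q$ be an orthonormal basis of the eigenspace. For small symmetric $\mu\times\mu$ matrices $H$,

$$\lambda_k(\bar X+QHQ^T)=\lambda_k(\bar X)+\lambda_l(H),$$

where $l$ is a fixed index with $1<l<\mu$. Adding affine steps gives a decomposition of $\lambda_l$ at $0$. Its formal gradients are the matrices $Q^TYQ$, with $Y$ a formal gradient of the given decomposition. We may therefore assume that $\bar X=0$ and $\nu=\mu\ge3$, so that $\psi_m=\lambda_k$.

Suppose, to reach a contradiction, that all formal gradients are positive semidefinite.

Let $S$ be the unit sphere in $R^\mu$. For each $u\in S$ pick a symmetric matrix $H(u)$ with distinct eigenvalues such that

$$\lambda_k(H(u))=0\quad\text{and}\quad H(u)u=0 .$$

By Lemma 3 there is a choice $w(u)$ that is tight at $H(u)$ in every step and has $p(w(u))=uu^T$. We assume nothing about how $w(u)$ depends on $u$.

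*A base point.* Take a pattern of signs in $\{-1,0,1\}^{m-n}$ and an open ball with rational center and radius in the Euclidean space containing the choices. Let $A$ be the set of $u$ such that $w(u)$ lies in the ball and its adjoints have the given signs. There are countably many such sets $A$, and for each of them $A\setminus\operatorname{int}\operatorname{cl}A$ is nowhere dense in $S$. By Baire's theorem, some $u_0\in S$ avoids all these nowhere dense sets.

Let $\Omega$ be the set of $u$ such that the adjoints of $w(u)$ have the same signs as those of $w(u_0)$. Put $\Omega_\delta=\{u\in\Omega:|w(u)-w(u_0)|<\delta\}$. Then

$$\operatorname{cl}\Omega_\delta\ \text{ is a neighborhood of } u_0\text{ in } S\text{ for every }\delta>0 . \tag{3.1}$$

*Fixing the steps in turn.* Let $w^i(u)$ be the choice that agrees with $w(u_0)$ up to step $i$ and with $w(u)$ afterwards. We prove by induction on $i=n,\dots,m$ that

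$$p(w^i(u))\ \text{ is a multiple of } uu^T\text{ for every } u\in\Omega . \tag{3.2}$$

This is true for $i=n$. For $i=m$ it says that $u_0u_0^T$ is a multiple of $uu^T$ for every $u\in\Omega$, which contradicts (3.1). So only the induction step remains.

Assume (3.2) for $i-1$, and define

$$z(u)=p_i(w^{i-1}(u))-p_i(w(u_0))=\sum_{j<i}[w_{ij}(u)-w_{ij}(u_0)]\,p_j(w(u_0)). \tag{3.3}$$

By Lemma 1,

$$p(w^i(u))=p(w^{i-1}(u))-a_i(w(u))\,z(u).$$

If $a_i(w(u))=0$ on $\Omega$, we are done. Otherwise this adjoint has one strict sign on $\Omega$, and it suffices to show that $z(u)$ is a multiple of $uu^T$.

For $u,u'\in\Omega$, the positive semidefinite matrices with range in $\operatorname{span}\{u,u'\}$ form a face of the positive semidefinite cone. This face contains $p(w^{i-1}(u))$ and $p(w^{i-1}(u'))$. By Lemma 2,

$$z(u')-z(u)\in\operatorname{span}\{uu^T,\ u'u'^T,\ uu'^T+u'u^T\}. \tag{3.4}$$

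Since $z(u_0)=0$, for $u\in\Omega\setminus\{\pm u_0\}$ we can write

$$z(u)=\rho(u)\,uu^T-\alpha(u)\,u_0u_0^T+\beta(u)\,(uu_0^T+u_0u^T).$$

If $u_0,u,u'$ are linearly independent, so are their six symmetrized products. In that case (3.4) forces $\beta(u)=\beta(u')=0$ and $\alpha(u)=\alpha(u')$.

Given any $u,u'\in\Omega\setminus\{\pm u_0\}$, (3.1) and $\mu\ge3$ provide a point of $\Omega$ outside both $\operatorname{span}\{u_0,u\}$ and $\operatorname{span}\{u_0,u'\}$. Comparing $u$ and $u'$ with this point shows that $\beta$ vanishes and $\alpha$ is constant. Hence

$$z(u)=\rho(u)\,uu^T-\alpha\,u_0u_0^T\quad\text{for all } u\in\Omega . \tag{3.5}$$

For $u=\pm u_0$ this holds with a suitable $\rho(u)$, by (3.4).

It remains to prove that $\alpha=0$. Suppose not. Taking traces gives $\rho(u)=\alpha+\operatorname{tr}z(u)$. So by (3.3) there is a $\delta>0$ such that $\alpha\rho(u)>0$ on $\Omega_\delta$.

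*Case 1: step $i$ is one-sided.* Let $H_0=H(u_0)$. Using $H_0u_0=0$, then (3.3), (2.1) and the tightness of $w(u_0)$, we get

$$\rho(u)\,u^TH_0u=\langle z(u),H_0\rangle=\sum_jw_{ij}(u)\psi_j(H_0)-\psi_i(H_0).$$

By (2.2), the right-hand side is either nonnegative for all $u$ or nonpositive for all $u$. Thus $u^TH_0u$ does not take both signs on $\Omega_\delta$. By (3.1), it does not take both signs on some neighborhood of $u_0$.

But if $e$ is a unit eigenvector of $H_0$ with eigenvalue $\lambda$, then $(u_0+te)^TH_0(u_0+te)=t^2\lambda$. Since $\lambda_{k-1}(H_0)>0>\lambda_{k+1}(H_0)$, both signs occur arbitrarily near $u_0$. This is a contradiction.

*Case 2: step $i$ has rank less than $r(\mu)$.* By (3.3), the matrices $z(u)$ lie in a linear space of dimension at most $r(\mu)-1$. By (3.5), the matrices $uu^T$ with $u\in\Omega_\delta$ lie in a linear space of dimension at most $r(\mu)$. This is a proper subspace of the symmetric matrices. So a nonzero quadratic form vanishes on $\Omega_\delta$, and hence on a nonempty open subset of $S$. This is impossible.

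Therefore $\alpha=0$, and the induction is complete. □

We can now say exactly where an eigenvalue can be repaired with one-sided steps.

**Theorem 2.** *The function $\lambda_k$ fails to have an exact decomposition with one-sided steps at $\bar X$ if and only if $1<k<\nu$ and $\lambda_{k-1}(\bar X)=\lambda_k(\bar X)=\lambda_{k+1}(\bar X)$.*

*Proof:* If the condition holds, apply Theorem 1. If it does not, one of the convex functions $\sigma_{k-1},\sigma_k$ is continuously differentiable near $\bar X$, by Proposition 2(a). Their difference $\lambda_k$ is then one-sided at $\bar X$, and a single step suffices. □

## 4. THE LENGTH OF EXACT DECOMPOSITIONS

We turn to functions for which a repair exists. Let $s\ge1$ be an integer, $N=2^s$ and $\gamma(t)=(t,t^2,t^3,t^4)$. Define the convex function

$$F_s(x)=\max\,[\langle x,\gamma(t)\rangle:\ t=0,1,\dots,N]\quad\text{for } x\in R^4 .$$

Then $\partial F_s(0)$ is the cyclic polytope $P=\operatorname{conv}\{\gamma(0),\dots,\gamma(N)\}$. We use three of its familiar properties:

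- Each point $q=\gamma(t)$ is the unique maximizer over $P$ of some linear function $\langle\cdot,d_q\rangle$. This is seen from the polynomial $-(\tau-t)^2$ in $\tau$.
- The segment joining any two of these points is a face. This is seen from $-(\tau-t)^2(\tau-t')^2$.
- Any five or fewer of these points are affinely independent, by Vandermonde's determinant.

**Theorem 3.** *Suppose that an exact decomposition of $F_s$ at $0$ has only one-sided steps of rank at most $3$. Then the ranks of its steps add up to at least $2^s$. In particular, an exact decomposition at $0$ into continuously differentiable functions and two-term maxima contains at least $2^s$ maxima.*

*Remark:* The defining formula, written with $2^s$ two-term maxima, is exact and attains the bound. The number $3$ cannot be raised, because $F_s$ is itself a convex step of rank at most $4$.

*Proof:* Let $r_i$ be the rank of step $i$. We construct elements $w_i^*\in W_i$ one at a time, together with sets $V_i$ of vertices of $P$, for $i=n,\dots,m$. They will satisfy

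$$|V_i|\ge N+1-\sum_{n<j\le i}r_j$$

and the following property:

(∗) If $q\in V_i$, and $w$ agrees with $w^*$ up to step $i$ and is tight at $d_q$ in all later steps, then $p(w)=q$.

For $i=m$ there is only one such choice, so $|V_m|\le1$ and the theorem follows.

Let $V_n$ consist of all vertices. If $w$ is tight at $d_q$ in every step, then $\langle p(w),d_q\rangle=F_s(d_q)$ by (2.1). Exactness gives $p(w)\in P$, so $p(w)=q$.

Suppose that stage $i-1$ is complete. For $q\in V_{i-1}$, let $C_q$ be the set of choices that agree with $w^*$ before step $i$ and are tight at $d_q$ from step $i$ on. All of them have formal gradient $q$. The choices that occur in (∗) at stage $i$ arise from those in $C_q$ by putting $w_i^*$ in place of $w_i$. We keep $q$ in $V_i$ if this replacement never changes the formal gradient.

If every element of $W_i$ is tight at $d_q$, or if $a_i$ vanishes on $C_q$, then $q$ is kept whatever $w_i^*$ is. Let $T$ be the set of remaining vertices in $V_{i-1}$. If $T$ is empty, take any $w_i^*$. Otherwise, for each $q\in T$ fix $w^q\in C_q$ with $a_i(w^q)\ne0$, and put $z_q=p_i(w^q)$. We need two facts.

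First,

$$p_i(w)=z_q\quad\text{for all } q\in T\text{ and } w\in C_q . \tag{4.1}$$

Indeed, putting $w_i$ in place of $w_i^q$ turns $w^q$ into another member of $C_q$. The formal gradient is unchanged, so Lemma 1 gives (4.1).

Second,

$$\varepsilon_i\,a_i(w^q)>0\quad\text{for all } q\in T. \tag{4.2}$$

To see this, take a choice that is tight at $d_q$ in every step and agrees with $w^q$ from step $i$ on. Its $i$th adjoint is $a_i(w^q)$. Replace its $i$th component by some $\omega\in W_i$ that is not tight at $d_q$, and call the result $\hat w$. By Lemma 1 and (2.1),

$$\langle p(\hat w),d_q\rangle=F_s(d_q)-a_i(w^q)\Big[\psi_i(d_q)-\sum_j\omega_j\psi_j(d_q)\Big].$$

By exactness, the left-hand side is at most $F_s(d_q)$. The bracket is nonzero and has the sign $\varepsilon_i$, by (2.2). This proves (4.2).

By (4.2), Lemma 2 applies to $w^q$ and $w^{q'}$ for distinct $q,q'\in T$, with the edge $[q,q']$ as the face. It gives

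$$z_{q'}-z_q=\rho_{qq'}(q'-q).$$

No three vertices are collinear, so summing around a triangle shows that its three factors are equal. Hence all the $\rho_{qq'}$ have a common value $\rho$. If $|T|=1$, put $\rho=0$.

Pick $q_0\in T$ and set $w_i^*=w_i^{q_0}$. By (4.1) and Lemma 1, every $q\in T$ with $z_q=z_{q_0}$ is kept. If $\rho=0$, no vertex is lost. If $\rho\ne0$, then $T$ is homothetic to $\{z_q:q\in T\}$, which lies in a linear image of $W_i$. So $T$ lies in an affine space of dimension at most $r_i\le3$. Therefore $|T|\le r_i+1$, and at most $r_i$ vertices are lost. □

Without the demand for exactness, $F_s$ has a much shorter decomposition. We count steps, and do not restrict the coefficients of the linear ones.

**Theorem 4.** *The function $F_s$ can be written on all of $R^4$ with $O(s)$ linear steps and at most $600s+40$ two-term maxima.*

*Remarks:* A convex function written with affine steps and $M$ two-term maxima has at most $2^M$ affine pieces, and their maximum is an exact decomposition. So the gap between Theorems 3 and 4 is the largest possible for such functions, up to the constant in the exponent.

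The proof imitates binary search by continuous operations. Running several shifted copies, so that one avoids the zones where the imitation fails, is a familiar device in approximation theory; see for example [12].

*Proof:* Write $\pi_x(t)=\langle x,\gamma(t)\rangle$. Let $\mathcal L$ be the finite set of nonzero linear forms $y\mapsto\pi_y^{(j)}(t)$, for $j=1,\dots,4$ and $t=0,\dots,N$. Call $y$ *generic* if none of them vanishes at $y$.

*The searches.* For generic $y$, let $B_y(t)$ be the number of sign changes in $(\pi_y'(t),\dots,\pi_y^{(4)}(t))$. The Budan–Fourier theorem [2, Chapter 2] says that $B_y(t)-B_y(t+1)$ is at least the number of zeros of $\pi_y'$ in $(t,t+1)$. In particular, $B_y$ is nonincreasing on $\{0,\dots,N\}$.

For $c\in\{1,2,3\}$, *search $c$* starts at $t=0$. For $h=N/2,N/4,\dots,1$, it replaces $t$ by $t+h$ whenever $B_y(t+h)\ge c$. If $\pi_y'$ has a zero in $(t,t+1)$, where $0\le t<N$, then the search with $c=B_y(t)$ ends at $t$.

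*The shifts.* Suppose that $\|x\|_\infty=1$ and that the maximum defining $F_s(x)$ is attained at an integer $t$ with $0<t<N$. The polynomial $\pi_x$ is not constant, so $\pi_x'$ takes a positive value in $(t-1,t)$ and a negative value in $(t,t+1)$. This is an open condition on $x$. By compactness there is a $\delta>0$, independent of $x$ and $t$, such that $\pi_y'$ has a zero in $(t-1,t+1)$ whenever $|y-x|<\delta$. If such a $y$ is generic, one of its three searches ends at $t-1$ or $t$.

For each list $L_1,\dots,L_5$ from $\mathcal L$, fix a nontrivial linear relation $\sum_l\kappa_lL_l=0$. Choose $v_1,\dots,v_5\in R^4$, of norm less than $\delta$, such that $\sum_l\kappa_lL_l(v_l)\ne0$ for every list. This excludes only finitely many hyperplanes in $(R^4)^5$.

No $x$ can then satisfy all five equations $L_l(x+v_l)=0$. So for every $x$ one of the points $x+v_l$ is generic. By compactness there is an $\eta>0$ with

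$$\max_l\ \min_{L\in\mathcal L}|L(x+v_l)|\ge2\eta\quad\text{whenever }\|x\|_\infty=1. \tag{4.3}$$

*The continuous imitation.* Compute $\tau=\|x\|_\infty$ with seven maxima. For each of the fifteen pairs $(l,c)$ we make one run, with $y=x+\tau v_l$. The *state at $t$* is the vector

$$\big(\pi_x(t),\pi_x'(t),\dots,\pi_x^{(4)}(t),\ \pi_y'(t),\dots,\pi_y^{(4)}(t)\big)\in R^9 .$$

By Taylor's formula, a fixed linear map $T_h$ takes the state at $t$ to the state at $t+h$. Choose a constant $\Lambda$ such that any two states at points of $\{0,\dots,N\}$ differ by at most $\Lambda\tau$ in each entry.

For $b\ge0$ write $[z]_b=\max(-b,\min(z,b))$, applied entrywise to vectors. Start with $U$ equal to the state at $0$ and with $\Pi=0$. For $h=N/2,\dots,1$, let $\xi_1,\dots,\xi_4$ be the last four entries of $T_hU$, and perform the round

$$
\begin{aligned}
\theta_j&=[\xi_j/\eta]_\tau\qquad(j=1,\dots,4),\\
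b&=\min\Big(\tau,\ \max\Big(0,\ \tfrac12\sum_{j=1}^3|\theta_j-\theta_{j+1}|-(c-1)\tau\Big)\Big),\\
\Pi&\leftarrow\Pi+\sum_{j=1}^4\max(0,\ 2\eta\tau-|\xi_j|),\\
U&\leftarrow U+[T_hU-U]_{\Lambda b}.
\end{aligned}
$$

A round uses $8+5+8+18=39$ maxima and a bounded number of linear steps.

Let $x\ne0$. Suppose that $U$ is the state at $t$ and that all $|\xi_j|\ge\eta\tau$. Then $\theta_j=\tau\operatorname{sign}\xi_j$. So $b=\tau$ if the $\xi_j$ have at least $c$ sign changes, and $b=0$ otherwise. The round therefore carries out one step of search $c$.

After the last round, let $g$ be the larger of the first entries of $U$ and $T_1U$. This is a continuous, positively homogeneous function of $x$. Hence $g\le F_s+C\tau$ for some constant $C>0$. The output of the run is $g-(C/\eta)\Pi$.

Every output is at most $F_s(x)$. Indeed, if $|\xi_j|<\eta\tau$ in some round, then $\Pi\ge\eta\tau$. Otherwise $g=\max(\pi_x(t),\pi_x(t+1))$ for some integer $t$ with $0\le t<N$, and $\Pi\ge0$.

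Now let $\|x\|_\infty=1$, and let $l$ attain the maximum in (4.3). The three runs with this $l$ carry out the three searches and have $\Pi=0$. So one of them has output $F_s(x)$, unless $F_s(x)$ equals $\pi_x(0)$ or $\pi_x(N)$.

By homogeneity, $F_s$ is everywhere the maximum of the fifteen outputs, $\pi_x(0)$ and $\pi_x(N)$. The number of maxima used is $7+15(39s+1)+16=585s+38$. □

## 5. STATIONARITY

Consider minimizing $f(x)$ subject to $h(x)\le0$. A strictly feasible point $\bar x$ is stationary in the sense of [13] if $0\in\partial f(\bar x)$. For semiconvex $f$ and $h$, such a point is optimal [13, Theorem 9]. The last result shows what happens when this test is carried out with formal gradients, or with the set $G$ of (1.1).

A decomposition of $F$ gives one of $F-\langle c,\cdot\rangle$ by appending a linear step. We call this its *tilt* by $c$.

**Theorem 5.**

(a) *For every decomposition as in Theorem 1 there is a symmetric matrix $C$ such that $0$ is a formal gradient of its tilt by $C$ at $\bar X$, although $\lambda_k-\langle C,\cdot\rangle$ has no stationary point anywhere.*

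(b) *Consider a decomposition of $F_s$ at $0$ with one-sided steps of rank at most $3$, whose ranks add up to less than $2^s$. There is a $c\in R^4$ such that $0$ is a formal gradient of its tilt by $c$, although the origin is not optimal for the convex problem*

$$\text{minimize } F_s(x)-\langle c,x\rangle\quad\text{subject to } |x|^2-1\le0 .$$

*Proof:* Tilting by $c$ subtracts $c$ from every formal gradient and from every generalized gradient.

For (a), let $C$ be a formal gradient with a negative eigenvalue, as given by Theorem 1. By Proposition 2(b), $C\notin\partial\lambda_k(X)$ for every $X$.

For (b), Theorem 3 gives a formal gradient $c\notin P$. By separation there is a unit vector $d$ with $\langle c,d\rangle>F_s(d)$. This $d$ is feasible and has a negative objective value, while the origin has value $0$. □

*Remark:* In both parts the linear term depends on the decomposition. The conclusion is that no single decomposition of the stated kind gives a correct stationarity test for all linear perturbations of the function.
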